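\documentclass[11pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\dd}{\mathrm d}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\Le}{\leqslant}
\newcommand{\Ge}{\geqslant}

\title{Statistical Error of Numerical Integrators for Underdamped
Langevin Dynamics without the Poisson Equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of a theorem of Ye and Zhou: for the
underdamped Langevin dynamics with a strongly convex potential, the average over
$N$ steps of an integrator with strong order $p$ and time step $h$ has mean square
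error $\mathcal O(h^{2p}+\frac1{Nh})$. We show that the largest error over all
$1$-Lipschitz test functions is at most half of itself plus terms controlled on a
bounded time interval. The proof needs no Poisson equation, no tangent process and
no Hessian estimate. The same inequality gives the same rate for potentials that
are strongly convex only outside a ball, and it recovers the estimate of Ye and Zhou
for stochastic gradients.
\end{abstract}

\noindent\textbf{Keywords} underdamped Langevin dynamics, statistical error,
strong order, Lipschitz test functions\\[6pt]
\textbf{MSC2020} 60H35, 37M05

\section{Introduction}

Many problems in molecular simulation and statistics ask for the mean $\pi(f)$ of a
test function $f$ under the Boltzmann distribution
\[
\pi(\dd x\,\dd v)\propto e^{-U(x)-|v|^2/2}\,\dd x\,\dd v,\qquad x,v\in\R^d .
\]
This distribution is preserved by the underdamped Langevin dynamics with damping
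rate $\gamma>0$,
\begin{equation}\label{uld}
\dd x_t=v_t\,\dd t,\qquad
\dd v_t=-\big(\nabla U(x_t)+\gamma v_t\big)\dd t+\sqrt{2\gamma}\,\dd B_t .
\end{equation}
One therefore runs an integrator for \eqref{uld} with time step $h$ and averages
$f$ along its output $Z_n=(X_n,V_n)$. The resulting error is
\[
e(N,h)=\frac1N\sum_{n=0}^{N-1}f(Z_n)-\pi(f),
\]
and $\E[e^2(N,h)]$ is called the \emph{statistical error}.

Ye and Zhou \cite{YZ} bounded this quantity for every integrator of a given strong
order. Our purpose is to prove their main theorem, \cite[Theorem~3]{YZ}, more
simply. It is contained in the first result below, and the other two results cover
their Theorems~2 and~4. Here $L$ is a bound on $\nabla^2U$, and precise statements
are in Sections~\ref{sec:det} and~\ref{sec:sg}.\\[6pt]
\textbf{Theorem~\ref{thm:main}.} Let $U$ be \emph{strongly convex in $\R^d$},
let $\gamma>\sqrt L$, and let $f$ be Lipschitz. An integrator of strong order $p$
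satisfies
\[
\E[e^2(N,h)]=\mathcal O\Big(h^{2p}+\frac1{Nh}\Big).
\]
\textbf{Theorem~\ref{thm:nonconvex}.} The same bound holds when $U$ is only
\emph{strongly convex outside a ball}.\\[6pt]
\textbf{Theorem~\ref{thm:sg}.} Let $U$ be \emph{strongly convex in $\R^d$}, let
$\gamma$ be large, and let $f$, $\nabla f$, $\nabla^2U$ be Lipschitz. A stochastic
gradient integrator of strong order $p$ satisfies
\[
\E[e^2(N,h)]=\mathcal O\Big(h^{\min\{2p,2\}}+\frac1{Nh}\Big).
\]

Earlier work reaches such bounds mainly along two routes. The first uses contraction
at every time step. If the integrator itself contracts \cite{SZ,SW}, the variance of
its time averages can be bounded as in \cite{JO}. If the exact dynamics contracts
under synchronous coupling, the strong error can be bounded uniformly in time
\cite{LZT}. In both cases the bias and the variance are estimated separately.

The second route is the Poisson equation \cite{MST,JM}, and it is the one taken in
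\cite{YZ} and in its sequel \cite{LYZ}. There the local error of each step is
inserted into the solution $\phi_h$ of a discrete Poisson equation. A bound on
$\nabla\phi_h$ gives only $h^{2p-1}$. To reach $h^{2p}$ one must detect cancellation
between the local errors after they have passed through $\phi_h$. This takes a Taylor
expansion, fourth moments of the local error, and a bound on $\nabla^2\phi_h$, which
is obtained from a pair of coupled tangent processes. Ye and Zhang \cite{YZh} have
recently proved the underlying Hessian bound without global convexity, using the
contraction theorem of Schuh \cite{Schuh} and a Bismut--Elworthy--Li formula.

We let the local errors cancel \emph{before} any test function is applied. Over a
time interval of fixed length they add up to $\mathcal O(h^p)$, and over the same
interval the exact dynamics halves Lipschitz constants. These two facts close an
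inequality for the worst error over all $1$-Lipschitz test functions
(Lemma~\ref{lem:key}). Bias and variance are bounded together, and the test function
is never differentiated.

The closest idea that we know of is the ``triangle inequality trick'' formulated by
Durmus and Eberle \cite[Lemma~1]{DE}, who trace it to earlier work. It combines
contraction with finite-time accuracy to compare two invariant measures. Schuh and
Souttar \cite{SS} and Lyu, Wang and Yang \cite{LWY} use the same ingredients to
compare laws at a single time, the latter for integrators of \eqref{uld}.
Lemma~\ref{lem:key} is a version of this trick for the mean square error along one
trajectory. It can also be viewed as a multi-step counterpart of the time average
bounds of Johndrow and Mattingly \cite{JM}. This lemma and its use are our
contribution. The other lemmas rest on known techniques, which we credit where they
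appear, and all of them are proved here.

Compared with \cite{YZ}, Theorem~\ref{thm:main} asks for less smoothness and fewer
moments, and Theorem~\ref{thm:nonconvex} improves $h^{2p-1}$ to $h^{2p}$. For smooth
data and large $\gamma$, that improvement can also be reached by inserting the
estimates of \cite{YZh} into the argument of \cite{YZ}. As in \cite{YZ}, only the
moment bound forces the time step to be small. We do not track constants, and ours
contain a Gr\"onwall factor. Explicit constants for the stochastic gradient UBU
integrator are given in \cite{LYZ}.

Section~\ref{sec:setup} fixes the setting and explains the idea.
Section~\ref{sec:int} treats the integrator and Section~\ref{sec:kol} the exact
dynamics. Section~\ref{sec:det} proves the main theorem, and Section~\ref{sec:sg}
turns to stochastic gradients. The main theorem uses only
Lemmas~\ref{lem:diss}--\ref{lem:lip} and~\ref{lem:key}.

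\section{Setup and main ideas}\label{sec:setup}

\subsection{Notations}

\textbf{Norms.} We write $|\cdot|$ for the Euclidean norm. For
$z=(x,v)\in\R^{2d}$ we put
\[
\|z\|^2=|v|^2+|v+\gamma x|^2,\qquad w(z)=\sqrt{1+\|z\|^2},
\]
and $\langle\cdot,\cdot\rangle$ is the inner product of $\|\cdot\|$. Lipschitz
constants and operator norms on $\R^{2d}$ refer to $\|\cdot\|$. The weight $w$ is
$1$-Lipschitz and comparable to $|x|+|v|+1$. For a random vector $Y$ we set
$\|Y\|_{L^r}=(\E\|Y\|^r)^{1/r}$, and likewise for scalars.\\[6pt]
\textbf{Exact dynamics.} The drift of \eqref{uld} is
$F(z)=(v,-\nabla U(x)-\gamma v)$. The solutions started from $z$ and $z'$, driven
by the same Brownian motion, are $z_t$ and $z_t'$. We put $P_tg(z)=\E g(z_t)$.\\[6pt]
\textbf{Numerical solution.} The state $Z_{n+1}$ is a fixed measurable function of
$Z_n$ and the noise of step $n$. That noise consists of the Brownian increments on
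$[nh,(n+1)h]$ and any auxiliary variables independent of $B$. The noises are
i.i.d.\ and independent of $Z_0$. Let $\mathcal F_n$ be generated by $Z_0$ and the
noises of steps $0,\dots,n-1$, and let $Q$ be the transition operator, so that
$\E[g(Z_{n+k})\,|\,\mathcal F_n]=Q^kg(Z_n)$. We denote by $Z_n(t)$ the exact solution
started from $Z_n$ and driven by $B_{nh+t}-B_{nh}$. The local error and the time
average are
\[
\varepsilon_n=Z_{n+1}-Z_n(h),\qquad A_Ng=\frac1N\sum_{n=0}^{N-1}g(Z_n).
\]
\textbf{Constants.} Always $0<h\Le1$. The letter $C$ stands for finite constants
that may change from line to line. They are independent of $h$, $N$ and the initial
state.

\subsection{Assumptions}

\textbf{A1}\quad $U\in C^2(\R^d)$, and
$-LI_d\preccurlyeq\nabla^2U(x)\preccurlyeq LI_d$ for all $x$.\\[4pt]
\textbf{A2}\quad There are $m>0$ and $R\Ge0$ with
$\nabla^2U(x)\succcurlyeq mI_d$ whenever $|x|\Ge R$.\\[4pt]
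\textbf{A2$'$}\quad \textbf{A2} holds with $R=0$.\\[4pt]
\textbf{A3}\quad The test function $f$ is Lipschitz.\\[6pt]
Two further assumptions are used only for stochastic gradients.\\[6pt]
\textbf{A4}\quad The stochastic gradient $b(x,\omega)$ has mean $\nabla U(x)$, is
$C_1$-Lipschitz in $x$, and satisfies
\[
|b(x,\omega)|\Le C_1(1+|x|),\qquad x\cdot b(x,\omega)\Ge m|x|^2-C_0
\qquad\text{for all }x,\omega .
\]
\textbf{A5}\quad $f\in C^1(\R^{2d})$, and $\nabla f$ and $\nabla^2U$ are
Lipschitz.\\[6pt]
Each of \textbf{A1}--\textbf{A4} follows from the assumption of the same name in
\cite{YZ}, and \textbf{A5} follows from \textbf{A1} and \textbf{A3} of that paper.

Under \textbf{A1} the drift $F$ is Lipschitz, so \eqref{uld} has a unique solution,
with finite moments of all orders on bounded time intervals. Under \textbf{A2} the
potential grows quadratically, so $\pi$ has a finite first moment. Apart from
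textbook stochastic calculus, the only fact we quote is the invariance
$\pi(P_tg)=\pi(g)$; see \cite[Section~6.1]{Pav}.

\subsection{Main idea of the statistical error estimate}

\begin{enumerate}
\item Choose a lag of $k$ steps, with $kh$ of order one, such that $P_{kh}$ halves
Lipschitz constants.
\item For a $1$-Lipschitz function $g$ with $\pi(g)=0$, write
\begin{equation}\label{split}
\begin{aligned}
g(Z_n)=P_{kh}g(Z_n)
&+\underbrace{g(Z_n)-g(Z_{n+k})}_{R_n:\text{ telescoping}}
+\underbrace{Q^kg(Z_n)-P_{kh}g(Z_n)}_{S_n:\text{ finite-time error}}\\
&+\underbrace{g(Z_{n+k})-Q^kg(Z_n)}_{T_n:\text{ mean-zero}} .
\end{aligned}
\end{equation}
\item Average over $n$. In $L^2$, the terms $S_n$ contribute $\mathcal O(h^p)$,
while $R_n$ and $T_n$ contribute $\mathcal O(\sqrt{k/N})$.
\item The function $2P_{kh}g$ is again $1$-Lipschitz with mean zero. Hence the
supremum $\Theta$ of $\|A_Ng\|_{L^2}$ over all such $g$ satisfies
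\[
\Theta\Le\tfrac12\Theta+\mathcal O\big(h^p+(Nh)^{-1/2}\big),
\]
and the theorem follows.
\end{enumerate}

\section{Numerical integrator and finite-time error}\label{sec:int}

\begin{definition}\label{def:order}
Let $p>0$ and $q\Ge1$. An integrator has \emph{strong order $(p,q)$} if, for all
sufficiently small $h$, every deterministic $Z_0=z$ and every $r\Ge1$,
\begin{align}
\|\E\varepsilon_0\|&\Le Ch^{p+1}w(z)^q, &
\|\varepsilon_0\|_{L^2}&\Le Ch^{p+\frac12}w(z)^q,\label{order}\\
\|\varepsilon_0\|_{L^2}&\Le Ch^{\frac32}w(z), &
\|Z_1\|_{L^r}&\Le C_r\,w(z).\label{stab}
\end{align}
\end{definition}

\begin{remark}
Definition~1 of \cite{YZ} requires $\varepsilon_0=M_h+N_h$ with $\E M_h=0$,
$\|M_h\|_{L^4}\Le Ch^{p+1/2}w(z)^q$ and $\|N_h\|_{L^4}\Le Ch^{p+1}w(z)^q$, together
with \eqref{stab} with $L^4$ in place of $L^2$. These conditions imply ours, so
every integrator admitted there is admitted here with the same $(p,q)$.
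\end{remark}

Convexity enters the proof of the main theorem through one inequality for the drift.
The coordinates $(v,v+\gamma x)$ behind it come from Dalalyan and Riou-Durand
\cite{DRD}.

\begin{lemma}\label{lem:diss}
Assume \textbf{A1}, \textbf{A2} and $\gamma>\sqrt L$. There are $\lambda>0$ and
$K\Ge0$ such that
\[
\langle z-z',F(z)-F(z')\rangle\Le-\lambda\|z-z'\|^2+K
\qquad\text{for all }z,z'\in\R^{2d}.
\]
Under \textbf{A2$'$} one can take $K=0$.
\end{lemma}

We need two standard facts about the integrator. The first is a moment bound, proved
by the method of Mattingly, Stuart and Higham \cite{MSH}, as it is in \cite{YZ}.

\begin{lemma}\label{lem:mom}
Assume \textbf{A1}, \textbf{A2}, $\gamma>\sqrt L$ and \eqref{stab}. For each
$r\Ge2$ there are $C,h_0>0$ such that
\[
Q^nw^r\Le Cw^r\qquad\text{for all }n\Ge0\text{ and }h\Le h_0 .
\]
\end{lemma}

The second is Milstein's mean square convergence theorem \cite[Chapter~1]{MT}, whose
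proof is very short for additive noise.

\begin{lemma}\label{lem:fin}
Assume \textbf{A1}, \textbf{A2} and $\gamma>\sqrt L$. Let the integrator have strong
order $(p,q)$, and take $h_0$ from Lemma~\ref{lem:mom} with $r=2q$. For each $T>0$
there is $C$ such that, if $Z_0=z$, $h\Le h_0$ and $nh\Le T$, then
\[
\|Z_n-z_{nh}\|_{L^2}\Le Ch^pw(z)^q .
\]
\end{lemma}

Lemmas~\ref{lem:diss}--\ref{lem:fin} are proved at the beginning of the Appendix.

\section{Lipschitz estimate of the semigroup}\label{sec:kol}

\subsection{Strongly convex potentials}

\begin{lemma}\label{lem:lip}
Assume \textbf{A1}, \textbf{A2$'$} and $\gamma>\sqrt L$. Then
$\Lip(P_tg)\Le e^{-\lambda t}\Lip(g)$ for all Lipschitz $g$ and $t\Ge0$.
\end{lemma}

\begin{proof}
The noise cancels in $z_t-z_t'$, so Lemma~\ref{lem:diss} gives
$\frac{\dd}{\dd t}\|z_t-z_t'\|^2\Le-2\lambda\|z_t-z_t'\|^2$. Hence
$\|z_t-z_t'\|\Le e^{-\lambda t}\|z-z'\|$, and the claim follows by taking the
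expectation of $g(z_t)-g(z_t')$.
\end{proof}

\subsection{Potentials strongly convex outside a ball}

The next lemma is used only for Theorem~\ref{thm:nonconvex}.

\begin{lemma}\label{lem:lip2}
Assume \textbf{A1}, \textbf{A2} and $\gamma>\sqrt L$. There are $C,\lambda_1>0$ such
that $\Lip(P_tg)\Le Ce^{-\lambda_1t}\Lip(g)$ for all Lipschitz $g$ and $t\Ge0$.
\end{lemma}

For large $\gamma$ this is the dual form of the Wasserstein contraction that Schuh
\cite[Theorem~5]{Schuh} proved by reflection coupling, and that \cite{YZ} quotes.
Since we do not need her explicit rate, a shorter argument suffices. It is given in
the Appendix.

\section{Statistical error with deterministic gradients}\label{sec:det}

\subsection{A self-bounding inequality for time averages}

The following lemma holds for any Markov chain $(Z_n)$ on $\R^{2d}$ with transition
operator $Q$. Put $c=1+\int\|z\|\,\pi(\dd z)$.

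\begin{lemma}\label{lem:key}
Let $\mathcal C$ be a nonempty set of functions $g$ with $\Lip(g)\Le1$ and
$\pi(g)=0$. Suppose that for an integer $k\Ge1$ and numbers $s\Ge1$, $\delta\Ge0$,
\begin{equation}\label{hyp}
2P_{kh}g\in\mathcal C\quad\text{and}\quad|Q^kg-P_{kh}g|\Le\delta w^s
\qquad\text{for every }g\in\mathcal C .
\end{equation}
If $W:=\sup_{n\Ge0}\|w(Z_n)^s\|_{L^2}$ is finite, then for every $N\Ge1$,
\[
\Theta:=\sup_{g\in\mathcal C}\|A_Ng\|_{L^2}\Le\Big(2\delta+8c\sqrt{k/N}\Big)W .
\]
\end{lemma}

\begin{proof}
For $g\in\mathcal C$ we have $|g(z)|\Le\int\|z-z'\|\,\pi(\dd z')\Le c\,w(z)$. So
$\|g(Z_n)\|_{L^2}\Le cW$ for all $n$, and in particular $\Theta<\infty$. Average
\eqref{split} over $0\Le n<N$ and bound the four terms in $L^2$.
\begin{enumerate}
\item Since $2P_{kh}g\in\mathcal C$, we have $\|A_NP_{kh}g\|_{L^2}\Le\Theta/2$.
\item After cancellation, $\sum_nR_n$ consists of $2\min\{k,N\}\Le2\sqrt{kN}$ terms
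$\pm g(Z_j)$. Hence $\|\frac1N\sum_nR_n\|_{L^2}\Le2cW\sqrt{k/N}$.
\item By \eqref{hyp}, $\|S_n\|_{L^2}\Le\delta W$ for each $n$.
\item The variable $T_n=g(Z_{n+k})-\E[g(Z_{n+k})\,|\,\mathcal F_n]$ is
$\mathcal F_{n+k}$-measurable, with $\E[T_n\,|\,\mathcal F_n]=0$ and
$\|T_n\|_{L^2}\Le cW$. Thus $\E[T_nT_j]=0$ when $|n-j|\Ge k$. Fewer than $2kN$ pairs
$(n,j)$ remain, so $\|\frac1N\sum_nT_n\|_{L^2}\Le cW\sqrt{2k/N}$.
\end{enumerate}
Adding these bounds and taking the supremum over $g$, we get
\[
\Theta\Le\tfrac12\Theta+\delta W+4cW\sqrt{k/N}.
\]
As $\Theta$ is finite, the lemma follows.
\end{proof}

\subsection{Proof of the main theorem}

\begin{theorem}\label{thm:main}
Assume \textbf{A1}, \textbf{A2$'$}, \textbf{A3} and $\gamma>\sqrt L$, and let the
integrator have strong order $(p,q)$. There are $C,h_0>0$, independent of $f$, such
that for all $h\Le h_0$ and $N\Ge1$,
\[
\E[e^2(N,h)]\Le C\Lip(f)^2\Big(h^{2p}+\frac1{Nh}\Big)\,
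\E\big(|X_0|+|V_0|+1\big)^{2q}.
\]
\end{theorem}

\begin{proof}
We may assume that $\E w(Z_0)^{2q}<\infty$ and, by scaling, that $\Lip(f)=1$. Let
$\mathcal C$ be the set of all $g$ with $\Lip(g)\Le1$ and $\pi(g)=0$, and take $h_0$
as in Lemma~\ref{lem:fin}.

By Lemma~\ref{lem:lip} there is $\tau>0$ such that $\Lip(P_tg)\Le\frac12\Lip(g)$ for
all $t\Ge\tau$. Put $k=\lceil\tau/h\rceil$, so that $\tau\Le kh\Le\tau+1$. For
$g\in\mathcal C$, the invariance of $\pi$ then gives $2P_{kh}g\in\mathcal C$.
Lemma~\ref{lem:fin}, applied to the chain started at $z$, gives
\[
|Q^kg(z)-P_{kh}g(z)|\Le\E\|Z_k-z_{kh}\|\Le Ch^pw(z)^q .
\]
So \eqref{hyp} holds with $s=q$ and $\delta=Ch^p$, and
$W^2\Le C\,\E w(Z_0)^{2q}$ by Lemma~\ref{lem:mom}. Since $f-\pi(f)\in\mathcal C$,
Lemma~\ref{lem:key} yields
\[
\|e(N,h)\|_{L^2}\Le C\bigg(h^p+\sqrt{\frac{\tau+1}{Nh}}\bigg)
\big(\E w(Z_0)^{2q}\big)^{1/2}.
\]
Squaring finishes the proof.
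\end{proof}

This contains \cite[Theorem~3]{YZ}: take any $\gamma_0>\sqrt L$, and bound the moment
of order $2q$ by the moment of order $4q$ that appears there.

\begin{theorem}\label{thm:nonconvex}
Theorem~\ref{thm:main} remains true with \textbf{A2} in place of \textbf{A2$'$}.
\end{theorem}

\begin{proof}
\textbf{A2$'$} was used only to choose $\tau$. Choose it by Lemma~\ref{lem:lip2}
instead.
\end{proof}

Since $h^{2p}\Le h^{2p-1}$, this contains \cite[Theorem~2]{YZ}.

\section{Statistical error with stochastic gradients}\label{sec:sg}

\subsection{Integrators with stochastic gradients}

Step $n$ of the integrator now uses $b(\cdot,\omega_n)$ instead of $\nabla U$, where
the $\omega_n$ are i.i.d.\ and independent of everything else. We write $\tilde Z_n$
for the resulting chain and $\tilde Q$ for its transition operator. For
$\tilde Z_0=z$, let $Z_1$ be the full gradient step from $z$. Let $z^\omega_t$ be the
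solution from $z$ of \eqref{uld} with $b(\cdot,\omega_0)$ in place of $\nabla U$.
All of these are driven by the same Brownian motion.

\begin{definition}\label{def:sg}
A stochastic gradient integrator has \emph{strong order $(p,q)$} if its full gradient
version has strong order $(p,q)$ and, for all sufficiently small $h$, every $z$ and
every $r\Ge1$,
\begin{align}
\E[\tilde Z_1-Z_1\,|\,Z_1]&=0, &
\|\tilde Z_1-Z_1\|_{L^2}&\Le Ch\,w(z),\label{sg1}\\
\|\tilde Z_1-z^\omega_h\|_{L^2}&\Le Ch^{\frac32}w(z), &
\|\tilde Z_1\|_{L^r}&\Le C_r\,w(z).\label{sg2}
\end{align}
\end{definition}

This is the definition of \cite[Section~6]{YZ} with $L^4$ relaxed to $L^2$. The moment
bound carries over.

\begin{lemma}\label{lem:momsg}
Assume \textbf{A4}, $\gamma>C_1/\sqrt m$ and \eqref{sg2}. Then the conclusion of
Lemma~\ref{lem:mom} holds for $\tilde Q$.
\end{lemma}

The gradient noise limits the finite-time strong error to order $\sqrt h$. We
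therefore verify \eqref{hyp} through the weak error, on a smoother class of test
functions. For $g\in C^1(\R^{2d})$ with differential $Dg$, put
$[g]_2=\Lip(g)+\Lip(Dg)$.

\begin{lemma}\label{lem:second}
Assume \textbf{A1}, \textbf{A2$'$} and $\gamma>\sqrt L$, and let $\nabla^2U$ be
Lipschitz. Then $[P_tg]_2\Le Ce^{-\lambda t}[g]_2$ for all $t\Ge0$ and all $g$ with
$[g]_2<\infty$.
\end{lemma}

This is essentially the Hessian estimate of \cite{YZ}, and Theorem~\ref{thm:sg} is the
only result for which we need it. Both lemmas are proved in the Appendix.

\subsection{Estimate of the statistical error}

\begin{theorem}\label{thm:sg}
Assume \textbf{A1}, \textbf{A2$'$}, \textbf{A3}--\textbf{A5} and
$\gamma>\max\{\sqrt L,C_1/\sqrt m\}$. Let the stochastic gradient integrator have
strong order $(p,q)$, and form $e(N,h)$ from $(\tilde Z_n)$. There are $C,h_0>0$ such
that for all $h\Le h_0$ and $N\Ge1$,
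\[
\E[e^2(N,h)]\Le C[f]_2^2\Big(h^{\min\{2p,2\}}+\frac1{Nh}\Big)\,
\E\big(|\tilde X_0|+|\tilde V_0|+1\big)^{2q+2}.
\]
\end{theorem}

Since $2q+2\Le4q$, this contains \cite[Theorem~4]{YZ}.

\begin{proof}
Let $[g]_2\Le1$ and start from $z$. Expand $g$ around $Z_1$. By \eqref{sg1} the linear
term has mean zero, so
\[
|\E g(\tilde Z_1)-\E g(Z_1)|\Le\E\|\tilde Z_1-Z_1\|^2\Le Ch^2w(z)^2 .
\]
Next, $Z_1=z_h+\varepsilon_0$ and
\[
|g(Z_1)-g(z_h)-Dg(z)\varepsilon_0|
\Le\|\varepsilon_0\|\big(\|z_h-z\|+\|\varepsilon_0\|\big).
\]
The last factor has $L^2$ norm at most $Ch^{1/2}w(z)$, by \eqref{uld} and
\eqref{stab}. So \eqref{order} and the Cauchy--Schwarz inequality give
$|\E g(Z_1)-\E g(z_h)|\Le Ch^{p+1}w(z)^{q+1}$. By homogeneity, for every $g$ with
$[g]_2<\infty$,
\begin{equation}\label{weak}
|\tilde Qg-P_hg|\Le C[g]_2\,h^{1+\min\{p,1\}}w^{q+1}.
\end{equation}

Let $\mathcal C$ be the set of all $g$ with $[g]_2\Le1$ and $\pi(g)=0$. By
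Lemma~\ref{lem:second} there is $\tau>0$ such that $2P_tg\in\mathcal C$ for all
$g\in\mathcal C$ and $t\Ge\tau$. Put $k=\lceil\tau/h\rceil$. We use the usual
telescoping identity of weak error analysis \cite{TT},
\[
\tilde Q^kg-P_{kh}g=\sum_{j=0}^{k-1}\tilde Q^j(\tilde Q-P_h)P_{(k-1-j)h}\,g .
\]
For $g\in\mathcal C$, each summand is bounded by $Ch^{1+\min\{p,1\}}w^{q+1}$ in
absolute value, by \eqref{weak} and Lemmas~\ref{lem:momsg} and~\ref{lem:second}. As
$kh\Le\tau+1$, condition \eqref{hyp} holds for $\tilde Q$ with $s=q+1$ and
$\delta=Ch^{\min\{p,1\}}$. Lemma~\ref{lem:momsg} gives
$W^2\Le C\,\E w(\tilde Z_0)^{2q+2}$, and Lemma~\ref{lem:key} completes the proof.
\end{proof}

\section{Conclusion}

The statistical error of an integrator for \eqref{uld} is controlled by a moment
bound, an error bound on one bounded time interval, and the contraction of a class of
test functions by the exact dynamics. Lemma~\ref{lem:key} combines these three facts.
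With Lipschitz test functions it gives $\mathcal O(h^{2p}+\frac1{Nh})$, with or without
global convexity, and with one more derivative it covers stochastic gradients. We have
not tried to obtain good dependence of the constants on $d$, $m$ and $\gamma$.

\section*{Appendix\quad Remaining proofs for Sections~\ref{sec:int}
to~\ref{sec:sg}}

\subsection*{Lemmas used in the main theorem}

\begin{proof}[Proof of Lemma~\ref{lem:diss}. Dissipativity of the drift]
Write $z-z'=(\xi,\eta)$ and $\nabla U(x)-\nabla U(x')=H\xi$, where $H$ is the average
of $\nabla^2U$ over the segment from $x'$ to $x$. By the definition of the inner
product,
\[
I:=\langle z-z',F(z)-F(z')\rangle
=-\gamma\,\xi\cdot H\xi-2\,\eta\cdot H\xi-\gamma|\eta|^2 .
\]
If $H\succcurlyeq\frac m2I_d$, then $|H\xi|^2\Le L\,\xi\cdot H\xi$. Hence
$2|\eta\cdot H\xi|\Le\sqrt L\,(\xi\cdot H\xi+|\eta|^2)$ and
\[
I\Le-(\gamma-\sqrt L)\Big(\frac m2|\xi|^2+|\eta|^2\Big)\Le-\lambda\|z-z'\|^2
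\]
for some $\lambda>0$. This settles the case \textbf{A2$'$}.

Under \textbf{A2}, at most a fraction $2R/|\xi|$ of the segment lies in the ball of
radius $R$. So $H\succcurlyeq\frac m2I_d$ still holds when $|\xi|>4R(m+L)/m$. In the
remaining case $\xi$ is bounded, and
$I\Le C-\frac\gamma2|\eta|^2\Le K-\lambda\|z-z'\|^2$, after decreasing $\lambda$ if
necessary.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:mom}. Moments of the numerical solution]
Lemma~\ref{lem:diss} with $z'=0$ gives
\begin{equation}\label{drift}
\langle z,F(z)\rangle\Le-\lambda w(z)^2+Cw(z).
\end{equation}
Therefore the generator $\mathcal L$ of \eqref{uld} satisfies
\[
\mathcal Lw^r=rw^{r-2}\langle z,F(z)\rangle+\gamma\Delta_vw^r
\Le-r\lambda w^r+Cw^{r-1}\Le-\lambda w^r+C .
\]
By It\^o's formula, for every $r\Ge2$,
\begin{equation}\label{exactmom}
\E w(z_h)^r\Le e^{-\lambda h}w(z)^r+Ch .
\end{equation}
Let $Z_0=z$. Since $w$ is $1$-Lipschitz,
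\[
\E\big|w(Z_1)^r-w(z_h)^r\big|
\Le r\,\|\varepsilon_0\|_{L^2}\,\big\|w(Z_1)^{r-1}+w(z_h)^{r-1}\big\|_{L^2}
\Le Ch^{3/2}w(z)^r ,
\]
where we used \eqref{stab}, and \eqref{exactmom} with exponent $2r-2$. For $h$ below
some $h_0>0$ it follows that
\[
Qw^r\Le(e^{-\lambda h}+Ch^{3/2})w^r+Ch\Le(1-\lambda h/2)w^r+Ch .
\]
Iterating gives $Q^nw^r\Le w^r+2C/\lambda$, which suffices because $w\Ge1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:fin}. Strong error on a bounded time interval]
Let $D_j=Z_j-z_{jh}$. The noise cancels in $Z_j(t)-z_{jh+t}$ and $F$ is Lipschitz, so
Gr\"onwall's inequality gives $Z_j(h)-z_{(j+1)h}=D_j+\rho_j$ with
$\|\rho_j\|\Le Ch\|D_j\|$. Thus $D_{j+1}=D_j+\varepsilon_j+\rho_j$ and $D_0=0$. With
$\bar\varepsilon_j=\E[\varepsilon_j\,|\,\mathcal F_j]$ we obtain
\[
D_n=\sum_{j<n}(\varepsilon_j-\bar\varepsilon_j)+\sum_{j<n}\bar\varepsilon_j
+\sum_{j<n}\rho_j .
\]
The terms of the first sum are martingale differences, hence orthogonal in $L^2$. By
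\eqref{order} and Lemma~\ref{lem:mom},
\[
\|D_n\|_{L^2}\Le C\big(\sqrt n\,h^{p+\frac12}+nh^{p+1}\big)w(z)^q
+Ch\sum_{j<n}\|D_j\|_{L^2}.
\]
For $nh\Le T$ the bracket is at most $(\sqrt T+T)h^p$, and the discrete Gr\"onwall
inequality gives the claim.
\end{proof}

\subsection*{Lemmas used only in Theorems~\ref{thm:nonconvex} and~\ref{thm:sg}}

\begin{proof}[Proof of Lemma~\ref{lem:lip2}. Lipschitz decay without global convexity]
We combine the coupling by change of measure of Guillin and Wang \cite{GW}, with a
cubic shift as in \cite{YZh}, and the proof of Harris' theorem by Hairer and Mattingly
\cite{HM}. For Lipschitz $g$, and $\beta>0$ to be chosen, put
\[
[g]=\sup_{z,z'}\frac{|g(z)-g(z')|}{1+\beta\|z-z'\|}\Le\frac{\Lip(g)}\beta .
\]

\emph{Step 1: change of measure.} Fix $z,z'$. Let $y:[0,1]\to\R^d$ be the polynomial of
degree at most three with $(y(0),\dot y(0))=z'-z$ and $y(1)=\dot y(1)=0$. The process
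$z_t+(y(t),\dot y(t))$ starts at $z'$ and ends at $z_1$. It solves \eqref{uld} with
$\dd B_t+u_t\,\dd t$ in place of $\dd B_t$, where
\[
\sqrt{2\gamma}\,u_t=\ddot y+\gamma\dot y+\nabla U(x_t+y)-\nabla U(x_t),
\qquad|u_t|\Le C\|z-z'\| .
\]
By Girsanov's theorem,
$G=\exp\big(-\int_0^1u_t\cdot\dd B_t-\frac12\int_0^1|u_t|^2\dd t\big)$ satisfies
\begin{equation}\label{girs}
P_1g(z')=\E[G\,g(z_1)],\qquad\E G=1,\qquad\E G^2\Le e^{C\|z-z'\|^2}.
\end{equation}
Let $a$ be the value at time $1$ of the solution from $z$ of \eqref{uld} without
noise. By Gr\"onwall's inequality $\|z_1-a\|\Le C\sup_{t\Le1}|B_t|$, so
$\|z_1-a\|_{L^2}\Le C$ uniformly in $z$.

Suppose $[g]\Le1$, and put $\psi(\zeta)=\frac12+\beta\|\zeta-a\|$. Then
$g(\zeta)-g(\zeta')\Le\psi(\zeta)+\psi(\zeta')$ for all $\zeta,\zeta'$, so the constant
$g_*=\inf(g+\psi)$ satisfies $|g-g_*|\Le\psi$. Therefore
\begin{equation}\label{near}
|P_1g(z')-P_1g(z)|=\big|\E[(G-1)(g(z_1)-g_*)]\big|
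\Le\tfrac12\E|G-1|+C\beta\|G-1\|_{L^2},
\end{equation}
with $C$ independent of $\beta$, $z$ and $z'$.

\emph{Step 2: $P_1$ contracts $[\,\cdot\,]$.} Let $[g]\Le1$. By Lemma~\ref{lem:diss},
$\|z_1-z_1'\|\Le e^{-\lambda}\|z-z'\|+\sqrt{K/\lambda}$. Fix $\ell>0$ so large that the
right side is at most $e^{-\lambda/2}\|z-z'\|$ whenever $\|z-z'\|\Ge\ell$. For such
pairs,
\[
\frac{|P_1g(z)-P_1g(z')|}{1+\beta\|z-z'\|}
\Le\frac{1+\beta e^{-\lambda/2}\|z-z'\|}{1+\beta\|z-z'\|}
\Le\frac{1+\beta e^{-\lambda/2}\ell}{1+\beta\ell}<1 .
\]
If $\|z-z'\|\Le\ell$, then $\E G^2\Le\Gamma:=e^{C\ell^2}$. The pointwise inequality
$\min\{G,1\}\Ge G/\Gamma-G^2/(4\Gamma^2)$ gives
\[
\tfrac12\E|G-1|=1-\E\min\{G,1\}\Le1-\frac3{4\Gamma}.
\]
So \eqref{near} is at most $1-\frac3{4\Gamma}+C\beta\sqrt\Gamma$, and we fix $\beta$
small enough that this is at most $1-\frac1{2\Gamma}$. The two cases together give
$[P_1g]\Le\kappa[g]$ for some $\kappa\in(0,1)$.

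\emph{Step 3: return to Lipschitz constants.} For $\|z-z'\|\Le1$, \eqref{girs} gives
$\|G-1\|_{L^2}\Le C\|z-z'\|$. By \eqref{near} and subdivision of segments,
$\Lip(P_1g)\Le C[g]$. Hence, for every integer $n\Ge0$,
\[
\Lip(P_{n+1}g)\Le C[P_ng]\Le C\kappa^n\Lip(g).
\]
Finally $\Lip(P_tg)\Le e^{\Lip(F)}\Lip(g)$ for $t\Le1$ by Gr\"onwall's inequality, and
the semigroup property gives the claim for all $t\Ge0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:momsg}. Moments with stochastic gradients]
Let $F_\omega(z)=(v,-b(x,\omega)-\gamma v)$. By \textbf{A4},
\[
\langle z,F_\omega(z)\rangle=-\gamma\,x\cdot b-2\,v\cdot b-\gamma|v|^2
\Le-\gamma m|x|^2+2C_1|x||v|-\gamma|v|^2+2C_1|v|+\gamma C_0 .
\]
The quadratic part is negative definite because $\gamma^2m>C_1^2$. So \eqref{drift}
holds for $F_\omega$, with constants independent of $\omega$. Conditioning on
$\omega_0$, we obtain \eqref{exactmom} for $z_h^\omega$. The rest of the proof of
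Lemma~\ref{lem:mom} applies with $\tilde Z_1$, $z_h^\omega$ and \eqref{sg2} in place of
$Z_1$, $z_h$ and \eqref{stab}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:second}. Decay of second-order regularity]
This is the tangent process argument of \cite{YZ}, written with Duhamel's formula. The
Jacobian $J_t$ of $z\mapsto z_t$ solves $\dot J_t=DF(z_t)J_t$ with $J_0=I_{2d}$.
Lemma~\ref{lem:diss} with $K=0$ implies
$\langle\zeta,DF(z)\zeta\rangle\Le-\lambda\|\zeta\|^2$ for all $z,\zeta$. So the
propagator of this linear equation from time $s$ to time $t\Ge s$ has norm at most
$e^{-\lambda(t-s)}$. Let $J_t'$ be the Jacobian at $z'$. Since $DF$ is Lipschitz,
$\|z_s-z_s'\|\Le e^{-\lambda s}\|z-z'\|$ and $\|J_s'\|\Le e^{-\lambda s}$, we get
\[
\|J_t-J_t'\|\Le\int_0^te^{-\lambda(t-s)}\|DF(z_s)-DF(z_s')\|\,\|J_s'\|\,\dd s
\Le Ce^{-\lambda t}\|z-z'\| .
\]
By dominated convergence $D(P_tg)(z)=\E[Dg(z_t)J_t]$, and therefore
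\[
\Lip\big(D(P_tg)\big)\Le e^{-2\lambda t}\Lip(Dg)+Ce^{-\lambda t}\Lip(g).
\]
Adding the bound of Lemma~\ref{lem:lip} finishes the proof.
\end{proof}

\end{document}
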